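# Bayes Consistency of Layer Separation Models for Cross-Entropy Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layer separation loss of Liu, Ng and Gu bounds the cross-entropy loss of a deep network from above, up to a constant. We ask which classifier is obtained by minimizing it when the labels are noisy. For adaptive weights built from a Schatten $p$-norm, we prove that at every depth the model is Bayes consistent if and only if there are two classes or $p=\infty$. Thus the original Frobenius weights fail from three classes on, and spectral weights repair them. In deep networks the failure can be total. We give a distribution with Bayes error $2\varepsilon$ on which every sufficiently accurate minimizer, of any width, has error at least $1-2\varepsilon$, although its layer separation loss tends to zero with the depth. A depth and a number of classes polynomial in $1/\varepsilon$ suffice. Up to a logarithmic factor, both must be polynomially large.

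## 1. Introduction

Consider a fully connected neural network (FNN) of depth $L\ge2$,
$$\phi(x;\theta)=W_L\sigma(W_{L-1}\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_{L-1})\in\mathbb R^J .$$
To train it on samples $\{(x_n,y_n)\}_{n=1}^N$ from $J$ classes, Liu, Ng and Gu [11] give each sample auxiliary variables $c_{1,n},\dots,c_{L-1,n}$. They then minimize, over these variables and $\theta$,
$$S=\sum_{n=1}^N\Big[\ell(W_L\sigma(c_{L-1,n}),y_n)^2+\sum_{l=1}^{L-1}\omega_l\|r_{l,n}\|^2\Big],\qquad \omega_l=\prod_{j=l+1}^L\|W_j\|_{\rm F}^2. \tag{1.1}$$
Here $\ell$ is the softmax cross-entropy, $r_{1,n}=c_{1,n}-W_1x_n-b_1$, and $r_{l,n}=c_{l,n}-W_l\sigma(c_{l-1,n})-b_l$ for $l\ge2$. For 1-Lipschitz $\sigma$, they prove that the mean cross-entropy of $\phi$ is at most $2\sqrt{(L-1)S/N}$. This settles the case in which $S$ can be driven to zero. With noisy labels and many samples it cannot, and the bound does not identify the classifier that a minimizer computes.

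Quadratic penalties on auxiliary variables go back to Carreira-Perpiñán and Wang [3], and the adaptive weights were introduced for least squares in [10]. For constant weights, Zach and Estellers [16] argued, and observed numerically, that such training favors nearly linear networks. Innocenti et al. [6] eliminated the auxiliary variables exactly for linear networks with squared loss. For suitably scaled wide linear networks, the resulting objective converges to the ordinary loss [7]. These works do not determine the decisions of a nonlinear network at a global minimizer.

The usual requirement on those decisions is Bayes consistency: minimizing the surrogate should minimize the classification error. It is well understood for losses that depend only on the output and the label [1, 12, 17]. That theory does not cover (1.1), where the cost of a sample also depends on the weight matrices. To our knowledge, the question has not been raised for layer separation.

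Our analysis views the auxiliary variables as label-dependent perturbations of the forward pass. Under Frobenius weights, these perturbations are cheapest when they travel along a chain of rank-one matrices. In a deep network, the perturbed features of all labels of one input therefore lie near a single curve. On our example, optimality straightens this curve and places the unperturbed feature between those of two competing labels. It is then profitable to reserve that place for a third, rare label, which the network predicts. We obtain
$$\text{Bayes error}=2\varepsilon,\qquad \text{error of every near-minimizer}\ \ge\ 1-2\varepsilon .$$
In comparison, the classical inconsistency of the Crammer–Singer hinge loss occurs only where no label has probability above $1/2$ [17]. The idea of finding a nearly rank-one layer and factoring the network through one variable is due to Golowich, Rakhlin and Shamir [5]. Related low-rank effects of depth in ordinary training appear in [4, 13].

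Section 2 estimates the loss that remains after the auxiliary variables are eliminated. Section 3 determines when the model is Bayes consistent. Section 4 treats deep networks with many classes and contains the main result, Theorem 4.5. Section 5 discusses limitations and open questions.

## 2. Preliminaries

Throughout, $\sigma$ is $\tanh$ or ReLU. Both are 1-Lipschitz, and there are points $z_0,z_1$ such that
$$\sigma'(z_0)=1,\qquad \chi(t):=2[\sigma(z_1+t)+\sigma(z_1-t)-2\sigma(z_1)]\ge1\quad\text{for }|t|\ge1. \tag{2.1}$$
For ReLU take $(z_0,z_1)=(1,0)$. For $\tanh$ take $(0,-1)$, which gives $\chi(t)=4\tanh1-4\sinh2/(\cosh2+\cosh2t)$.

Put $\kappa=L-1$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the all-one vector. The notations $\lesssim$, $\gtrsim$ and $C$ refer to positive absolute constants. The loss $\ell(z,y)=\ln\sum_ie^{z_i}-z_y$ is convex and $\sqrt2$-Lipschitz in $z$ [11, Lemma 2.1]. Moreover,
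$$\ell(z,y)^2\ge g(z_y-z_i)\quad(i\ne y),\qquad g(\mu):=\ln^2(1+e^{-\mu}), \tag{2.2}$$
and $g$ is convex and strictly decreasing.

For $1\le p\le\infty$, let $\|W\|_{(p)}$ be the $\ell^p$-norm of the singular values of $W$. We allow the weights $\omega_l=\prod_{j>l}\|W_j\|_{(p)}^2$, so that (1.1) is the case $p=2$. For one sample, define
$$s_\theta(x,y)=\min_{c_1,\dots,c_{L-1}}\Big\{\ell(W_L\sigma(c_{L-1}),y)^2+\sum_{l=1}^{L-1}\omega_l\|r_l\|^2\Big\}.$$
The minimum is attained. Indeed, as a function of the residuals, the objective is independent of those $r_l$ with $\omega_l=0$ and coercive in the others.

Let $(x,y)$ have a distribution with bounded inputs, and put $\eta_i(x)=\mathbb P(y=i\mid x)$. Define
$$\mathcal S(\theta)=\mathbb E\,s_\theta(x,y),\qquad \mathcal S^*=\inf\mathcal S(\theta),$$
where the infimum is over FNNs of depth $L$ and any width. For the empirical distribution of a training set, $\mathcal S(\theta)$ is the minimum of $S/N$ over the auxiliary variables.

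The network predicts the index of the largest entry of $\phi(x;\theta)$, with ties broken in a fixed order. Its error probability is $\operatorname{err}(\theta)$, and the Bayes error is $\operatorname{err}^*=1-\mathbb E\max_i\eta_i(x)$. Given $L$, $J$ and $p$, the model is *Bayes consistent* if, for every distribution, $\mathcal S(\theta_n)\to\mathcal S^*$ implies $\operatorname{err}(\theta_n)\to\operatorname{err}^*$.

We compare $s_\theta$ with the following two functions, in which $u\in\mathbb R^J$ is a unit vector:
$$\Lambda(z,y)=\min_{a\in\mathbb R^J}\Big\{\ell(z+a,y)^2+\frac{\|a\|^2}\kappa\Big\},\qquad \Lambda_u(z,y)=\min_{t\in\mathbb R}\Big\{\ell(z+tu,y)^2+\frac{t^2}\kappa\Big\}.$$
For given $\theta$, $x$ and auxiliary variables, put
$$\hat W=\frac{W_L}{\|W_L\|_{(p)}},\qquad h=\|W_L\|_{(p)}\,\sigma(c_{L-1}),\qquad \rho=\Big(\kappa\sum_l\omega_l\|r_l\|^2\Big)^{1/2},$$
with $\hat W=0$ if $W_L=0$. A bar denotes the value in the forward pass, where all residuals vanish. Thus $\phi(x;\theta)=\hat W\bar h$, the surrogate output is $\hat Wh$, and the penalty is $\rho^2/\kappa$.

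The first lemma is a sample-wise form of the recursion in [11, Theorem 3.1].

**Lemma 2.1.** *We have $\|h-\bar h\|\le\rho$. Consequently,*
$$s_\theta(x,y)\ge\min_a\big\{\ell(\phi(x;\theta)+\hat Wa,y)^2+\|a\|^2/\kappa\big\}\ge\Lambda(\phi(x;\theta),y).$$

*Proof.* Let $d_l=\sqrt{\omega_l}\|c_l-\bar c_l\|$ and $a_l=\|W_l\|_{(\infty)}/\|W_l\|_{(p)}\le1$, with $a_l=0$ if $W_l=0$. Since $\sigma$ is 1-Lipschitz,
$$d_1=\sqrt{\omega_1}\|r_1\|,\qquad d_l\le a_ld_{l-1}+\sqrt{\omega_l}\|r_l\|. \tag{2.3}$$
The Cauchy–Schwarz inequality gives $d_l\le\rho$ for all $l$. It remains to note that $\|h-\bar h\|\le d_{L-1}$ and $\|\hat W\|_{(\infty)}\le1$. ∎

In the other direction, a network can make one output direction cheap without changing the function that it computes.

**Lemma 2.2.** *For every bounded measurable $f$ with values in $\mathbb R^J$ and every unit vector $u$, we have $\mathcal S^*\le\mathbb E\,\Lambda_u(f(x),y)$. If $J=2$ or $p=\infty$, then also $\mathcal S^*\le\mathbb E\,\Lambda(f(x),y)$.*

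*Proof.* For continuous nonpolynomial $\sigma$, the functions $\sigma(a^\top x+b)$ span a dense subspace of the continuous functions on any compact set [9]. By (2.1), additional layers can approximate the identity. Hence FNNs of depth $L$ are uniformly dense, and therefore dense in $L^2$. Since $\sqrt\Lambda$ and $\sqrt{\Lambda_u}$ are Lipschitz in $z$, we may assume that $f$ is such a network.

Let $n$ be even, and let $v\in\mathbb R^n$ have entries $\pm n^{-1/2}$ with sum zero. Add to each hidden layer a block of $n$ neurons with bias $z_0\mathbf 1$, disconnected from the old hidden neurons. The new weights are $0$ in layer 1, $\lambda_lvv^\top$ in layers $2\le l\le L-1$, and $\lambda_Luv^\top$ in layer $L$. We call these blocks a *chain*. Since $v^\top\mathbf 1=0$, the enlarged network still computes $f$.

Put $\Pi_l=\lambda_{l+1}\cdots\lambda_L$. Give the old neurons their forward values, and give the $l$-th block the auxiliary value $z_0\mathbf 1+t_lv/\Pi_l$. Define
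$$G_l(t)=\Pi_l\,v^\top\sigma\Big(z_0\mathbf 1+\frac{tv}{\Pi_l}\Big)=\frac{\Pi_l\sqrt n}2\Big[\sigma\Big(z_0+\frac t{\Pi_l\sqrt n}\Big)-\sigma\Big(z_0-\frac t{\Pi_l\sqrt n}\Big)\Big].$$
Then $G_l(t)\to t$ locally uniformly as $\Pi_l\sqrt n\to\infty$. With $G_0=0$, the surrogate output and the penalty are
$$f(x)+G_{L-1}(t_{L-1})u\qquad\text{and}\qquad\sum_{l=1}^{L-1}\frac{\omega_l}{\Pi_l^2}\big(t_l-G_{l-1}(t_{l-1})\big)^2. \tag{2.4}$$

Take $t_l=lt/\kappa$ and $\lambda_2=\dots=\lambda_L=\lambda\to\infty$. Then $\|W_l\|_{(p)}/\lambda\to1$ for $l\ge2$, so the two expressions tend to $f(x)+tu$ and $t^2/\kappa$. The network does not depend on $t$, and therefore $\limsup s_\theta(x,y)\le\Lambda_u(f(x),y)$. Since $s_\theta\le\ell(f(x),y)^2$ is uniformly bounded, the reverse Fatou lemma gives the first claim.

If $J=2$, then $\Lambda=\Lambda_u$ for $u=(e_1-e_2)/\sqrt2$. If $p=\infty$, add $J$ disjoint chains with $u=e_1,\dots,e_J$. Their outputs and penalties add, while $\|W_l\|_{(\infty)}/\lambda\to1$ still holds. ∎

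## 3. Bayes consistency at fixed depth

This section shows that, for each $L\ge2$, the model is Bayes consistent exactly when $J=2$ or $p=\infty$.

### 3.1. Two classes or spectral weights

Let $\mu_L$ be the positive solution of $\mu(1+e^\mu)^2=\kappa$. Then $\mu_L>1/5$, and $\mu_L\sim\frac12\ln L$ as $L\to\infty$. The proof below begins with the exchange argument that is standard for symmetric losses [17].

**Theorem 3.1.** *Suppose $J=2$ or $p=\infty$. For every distribution and every $\theta$,*
$$\operatorname{err}(\theta)-\operatorname{err}^*\le\frac{\sqrt{2\kappa}}{\mu_L}\,\big(\mathcal S(\theta)-\mathcal S^*\big)^{1/2}.$$

*Proof.* Let $R_x(z)=\sum_y\eta_y(x)\Lambda(z,y)$. Apply Lemma 2.2 to the function $f(x)$ that minimizes $R_x$ over the first $n$ points of a dense sequence in $\mathbb R^J$, and let $n\to\infty$. This gives $\mathcal S^*\le\mathbb E\inf R_x$. By Lemma 2.1,
$$\mathcal S(\theta)-\mathcal S^*\ge\mathbb E\big[R_x(\phi(x;\theta))-\inf R_x\big]. \tag{3.1}$$

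Fix $x$ and put $z=\phi(x;\theta)$. Let $j$ be the predicted label and $i$ a most probable label, and suppose $\eta_i>\eta_j$. Let $z'$ be $z$ with entries $i$ and $j$ exchanged. Since $z_j\ge z_i$ and $\ell(\cdot,i)$ decreases in the direction $e_i-e_j$,
$$R_x(z)-R_x(z')=(\eta_i-\eta_j)\big(\Lambda(z,i)-\Lambda(z',i)\big)\ge0.$$
By convexity, $R_x(z^\circ)\le R_x(z)$ at $z^\circ=(z+z')/2$.

As a Moreau envelope of a convex function, $\Lambda(\cdot,y)$ has the $(2/\kappa)$-Lipschitz gradient $-2a/\kappa$, where $a$ is the minimizer in its definition [2, Chapter 12]. For $\Lambda(z^\circ,i)$, this minimizer satisfies
$$a=\kappa\,(-\ln P_i)(e_i-P),\qquad P=\operatorname{softmax}(z^\circ+a).$$
Put $\mu=a_i-a_j$. Since $z_i^\circ=z_j^\circ$, we have $1-P_i\ge(1+e^\mu)^{-1}$. Hence $\mu\ge\kappa(1-P_i)^2\ge\kappa(1+e^\mu)^{-2}$, which means $\mu\ge\mu_L$.

By symmetry, $(e_i-e_j)^\top\nabla R_x(z^\circ)=-2\mu(\eta_i-\eta_j)/\kappa$. A gradient step of size $\kappa/2$ from $z^\circ$ now gives
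$$R_x(z)-\inf R_x\ge\frac\kappa4\|\nabla R_x(z^\circ)\|^2\ge\frac{\mu_L^2}{2\kappa}(\eta_i-\eta_j)^2.$$
Insert this in (3.1) and apply Jensen's inequality. ∎

### 3.2. Three or more classes

For $p<\infty$, the singular values of $\hat W$ share one budget. Frequent inputs decide which output direction is cheap, and this distorts the decisions at other inputs.

**Theorem 3.2.** *Suppose $J\ge3$ and $p<\infty$. For every $L\ge2$, there are a finite training set, with two distinct inputs, and a number $\delta_0>0$ such that*
$$\mathcal S(\theta)\le\mathcal S^*+\delta_0\quad\Longrightarrow\quad\operatorname{err}(\theta)\ge\operatorname{err}^*+\delta_0.$$

*Proof.* Put $u=(e_1-e_2)/\sqrt2$. For $z\in\mathbb R^3$ and $0<\eta<1/2$, use the three-class loss to define
$$F(z)=\eta\Lambda_u(z,1)+\eta\Lambda_u(z,2)+(1-2\eta)\Lambda_u(z,3).$$
This function is differentiable and invariant under adding multiples of $\mathbf 1$. It is strictly convex on $\mathbf 1^\perp$, because each term is a partial minimum of a strictly convex function. It is also coercive there, because $\ell^2\le(1+2\kappa)\Lambda_u$. By symmetry, its unique minimizer modulo $\mathbf 1$ has the form $z^*=(0,0,z_3^*)$.

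The minimizer in $\Lambda_u(0,3)$ is $t=0$. Let $t^*$ be the minimizer in $\Lambda_u(0,1)$, so that $\ell(t^*u,1)<\ln3$. Then
$$\partial_3F(0)=\frac{4\eta\,\ell(t^*u,1)}{1+2\cosh(t^*/\sqrt2)}-\frac43(1-2\eta)\ln3 .$$
This is negative at $\eta=1/3$. Fix a rational $\eta\in(1/3,1/2)$ at which it is still negative. Then $z_3^*>0$.

Let $\delta\in(0,1)$ be rational. The input $x_1$ has mass $1-\delta$ and carries labels 1 and 2 equally often. The input $x_2$ has mass $\delta$ and carries labels $1,2,3$ with frequencies $\eta,\eta,1-2\eta$. Write $\mathcal C_1,\mathcal C_2$ for the conditional means of $s_\theta$ at these inputs, and put
$$Q_\alpha(\mu)=\min_t\{g(\mu+\sqrt2\alpha t)+t^2/\kappa\}.$$
The function $Q_\alpha$ is convex, and $Q_\alpha(0)$ is continuous and strictly decreasing in $\alpha\in[0,1]$. Applying Lemma 2.2 with the outputs of absent labels tending to $-\infty$ gives
$$\mathcal S^*\le(1-\delta)Q_1(0)+\delta F(z^*). \tag{3.2}$$
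For any $\theta$, let $\alpha=\|\hat W^\top u\|\le1$ and $\mu=\phi_1(x_1;\theta)-\phi_2(x_1;\theta)$. Lemma 2.1 and (2.2) give
$$\mathcal C_1\ge\tfrac12\big(Q_\alpha(\mu)+Q_\alpha(-\mu)\big)\ge Q_\alpha(0)\ge Q_1(0). \tag{3.3}$$

Consider any sequence $\delta\to0$, together with networks satisfying $\mathcal S(\theta)\le\mathcal S^*+\delta^2$. By (3.2) and (3.3), $\alpha\to1$ and $\mathcal C_2\le F(z^*)+\delta$. Every limit point $K$ of the $J\times J$ matrices $\hat W\hat W^\top$ satisfies $\operatorname{tr}K^{p/2}\le1$ and $u^\top Ku=1$. Hence $K=uu^\top$, and $\|(I-uu^\top)\hat W\|_{(\infty)}\to0$.

For each label at $x_2$, the optimal displacement $a=h-\bar h$ stays bounded by Lemma 2.1. Thus $\hat Wa=tu+o(1)$ with $|t|\le\|a\|$. The vector $z$ of the first three outputs at $x_2$ therefore satisfies $F(z)\le\mathcal C_2+o(1)$, so $z\to z^*$ modulo $\mathbf 1$.

It follows that, for small $\delta$, no network with $\mathcal S(\theta)\le\mathcal S^*+\delta^2$ predicts 1 or 2 at $x_2$. Take $\delta_0=\min\{\delta^2,\delta(3\eta-1)\}$. ∎

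**Remark 3.3.** Multiplying $\omega_l$ by constants $\beta_l>0$, as in [10], does not restore consistency. Lemmas 2.1 and 2.2 then hold with $\kappa=\sum_l\beta_l^{-1}$, on taking the increments of $t_l$ proportional to $\beta_l^{-1}$. The proof of Theorem 3.2 works for every $\kappa>0$.

## 4. Deep networks with many classes

From now on $p=2$, as in (1.1). The excess error in Theorem 3.2 is small, and we next study how large it can be. We begin by showing that a large amplification of the Bayes error needs both many layers and many classes.

**Proposition 4.1.** *If $\operatorname{err}^*=\varepsilon>0$ and $\mathcal S(\theta)\le2\mathcal S^*$, then*
$$\operatorname{err}(\theta)\lesssim\min\{L,J^5\}\;\varepsilon\ln^2(J/\varepsilon).$$

*Proof.* By Lemma 2.1 and (2.2), a misclassified sample has
$$s_\theta\ge\min_{t\ge0}\{g(\sqrt2t)+t^2/\kappa\}\gtrsim\ln^2(2\kappa)/\kappa.$$
The last step follows by splitting at $\sqrt2t=\frac14\ln(2\kappa)$. Thus $\operatorname{err}(\theta)\lesssim\kappa\mathcal S^*/\ln^2(2\kappa)$.

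Let $j=j(x)$ be a Bayes label. We apply Lemma 2.2 twice. The choice $f=\ln(J/\varepsilon)e_j$, $t=0$ gives $\mathcal S^*\lesssim\varepsilon\ln^2(J/\varepsilon)$.

Next, take $m=\ln(J\kappa/\varepsilon)$, $f_i=-m(i-j)^2$, and $u$ parallel to $(1,2,\dots,J)$. For the label $y$, choose $t$ so that $tu_i=2m(y-j)i$. Up to a common constant, the outputs become $-m(i-y)^2$, so the loss is at most $Je^{-m}$. Also, $t=0$ if $y=j$, and $t^2\le4m^2J^5$ otherwise. Hence $\mathcal S^*\lesssim J^5\varepsilon m^2/\kappa$. Finally, $m\lesssim\ln(J/\varepsilon)\ln(2\kappa)$. ∎

### 4.1. A one-dimensional bottleneck

The following lemma adapts the rank-one argument of [5] to auxiliary variables. One curve serves all choices of these variables, and the constant does not depend on the width.

**Lemma 4.2.** *For every $\theta$ and $x$, there is a 1-Lipschitz curve $\gamma$ on $\mathbb R$ with $\gamma(0)=\bar h$ and the following property. For every choice of auxiliary variables, some $t$ with $|t|\le\rho$ satisfies*
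$$\|h-\gamma(t)\|\lesssim\kappa^{-1/5}\rho .$$

*Proof.* If $\kappa<9$ or $W_L=0$, the constant curve works. Otherwise, let $n=\lfloor\sqrt\kappa\rfloor$ and $\mathcal I=\{L-n,\dots,L-1\}$. By the Cauchy–Schwarz inequality,
$$\sum_{l\in\mathcal I}\sqrt{\omega_l}\|r_l\|\le\kappa^{-1/4}\rho. \tag{4.1}$$
If $\prod_{l\in\mathcal I}a_l\le n^{-1/2}$, then (2.3) gives $\|h-\bar h\|\le(n^{-1/2}+\kappa^{-1/4})\rho$, and the constant curve works again.

In the remaining case, some $l\in\mathcal I$ has $\omega_l>0$ and $a_l^2\ge n^{-1/n}\ge1-(\ln n)/n$. A leading left singular vector $v$ of $W_l$ then satisfies
$$\|(I-vv^\top)W_l\|_{(\infty)}\le\sqrt{(\ln n)/n}\;\|W_l\|_{\rm F}.$$
Let $\gamma(t)$ be the value of $h$ obtained by placing $\bar c_l+tv/\sqrt{\omega_l}$ in layer $l$ and continuing with zero residuals. The recursion (2.3), started at layer $l$, shows that $\gamma$ is 1-Lipschitz.

Given auxiliary variables, take $t=\sqrt{\omega_l}\,v^\top W_l(\sigma(c_{l-1})-\sigma(\bar c_{l-1}))$. Then $|t|\le d_{l-1}\le\rho$, and
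$$\sqrt{\omega_l}\,\big\|c_l-\bar c_l-tv/\sqrt{\omega_l}\big\|\le\sqrt{(\ln n)/n}\;\rho+\sqrt{\omega_l}\|r_l\|.$$
Propagating this difference by the same recursion and using (4.1), we obtain $\|h-\gamma(t)\|\le(\sqrt{(\ln n)/n}+\kappa^{-1/4})\rho$. ∎

### 4.2. The noise model and a comparison network

For the rest of this section, assume
$$0<\varepsilon\le\tfrac14,\qquad k\ge C_0\varepsilon^{-20},\qquad J\ge2k+1,\qquad \kappa\ge k^3, \tag{4.2}$$
where $k$ is an integer and $C_0$ is a sufficiently large absolute constant. No implied constant below depends on $C_0$.

Rename $2k+1$ of the classes as $-k,\dots,k$. The input is $x=(j,\xi)$, where $j$ is uniform on $\{\pm1,\dots,\pm k\}$ and $\xi$ is independent of $j$, with any distribution on $[0,1]$. Given $x$, the label is
$$y=\begin{cases}j&\text{with probability }q:=1-2\varepsilon,\\-j&\text{with probability }\varepsilon,\\0&\text{with probability }\varepsilon.\end{cases} \tag{4.3}$$
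Thus a class is occasionally confused with its partner, and occasionally recorded as a common "unknown" class 0. The Bayes error is $2\varepsilon$. If $\xi$ is constant and $\varepsilon$ is rational, this distribution is that of a finite training set.

The dominant cost will be that of separating $j$ from $-j$. To measure it, put $A=q\varepsilon/(q+\varepsilon)\in[2\varepsilon/3,\varepsilon]$ and
$$V=\min_{\mu_+,\mu_-}\Big\{q\,g(\mu_+)+\varepsilon g(\mu_-)+\frac{Ak}{2\kappa}(\mu_++\mu_-)^2\Big\}.$$
The objective is coercive. Let $(m_+,m_-)$ be a minimizer, and set
$$m=m_++m_-,\qquad D=m\sqrt{k/2},\qquad T=AD^2/\kappa\le V.$$

**Lemma 4.3.** *We have $m_\pm>0$ and*
$$\tfrac12\ln\kappa\le m\le3\ln\kappa,\qquad T\ge1/\kappa,\qquad V\le24T,\qquad 3V/\varepsilon\le\tfrac14\kappa^{-1/2}.$$
*If $g(\mu)\le3V/\varepsilon$, then $\mu\ge m/12$. Moreover, for all real $\mu_+,\mu_-$,*
$$q\,g(\mu_+)+\varepsilon g(\mu_-)\ge V+T-2T(\mu_++\mu_-)/m. \tag{4.4}$$

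*Proof.* Testing with $\mu_\pm=\ln\kappa$ gives $V\le3Ak\ln^2\kappa/\kappa$. Since $T\le V$, we get $m\le3\ln\kappa$. Also,
$$3V/\varepsilon\le9\kappa^{-2/3}\ln^2\kappa\le\tfrac14\kappa^{-1/2}.$$
The inequality $g(\mu)\le\frac14\kappa^{-1/2}$ implies $e^{-\mu}\le\kappa^{-1/4}$, and hence $\mu\ge\frac14\ln\kappa\ge m/12$. This applies to $m_\pm$, so $m\ge\frac12\ln\kappa$ and $T\ge Ak\ln^2\kappa/(8\kappa)$. Both lower bounds on $T$ follow.

Finally, stationarity gives $qg'(m_+)=\varepsilon g'(m_-)=-2T/m$. Adding the tangent inequalities at $m_+$ and $m_-$ gives (4.4). ∎

We now show that label 0 can be fitted at almost no additional cost, by a network that predicts 0 everywhere.

**Lemma 4.4.** $\mathcal S^*\le V+CT\varepsilon^{-1}k^{-1/2}$.

*Proof.* Let $u_i=\operatorname{sign}(i)/\sqrt{2k}$ for $|i|\le k$, and let $u$ vanish on the unused classes. Put $\tau_+=\varepsilon D/(q+\varepsilon)$ and $\tau_-=qD/(q+\varepsilon)\ge\tau_+$. For $x=(j,\xi)$, define $f(x)$ by
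$$f_j=-f_{-j}=\frac{m_+}2-\frac{\tau_+}{\sqrt{2k}},\qquad f_0=3m,$$
with all other entries equal to a very negative constant. We aim for the surrogate outputs
$$z=f(x)+tu-6m\,\chi(t/\tau_+)\,e_0, \tag{4.5}$$
where $t=\pm\operatorname{sign}(j)\tau_\pm$ for $y=\pm j$, and $t=0$ for $y=0$.

For $y=\pm j$, we have $z_y=-z_{-y}=m_\pm/2$, and $z_0\le-3m$ by (2.1). For $y=0$, we have $z_0=3m$ and $|z_{\pm j}|\le m/2$. Therefore
$$\mathbb E\,\ell(z,y)^2\le V-T+Ce^{-3m},\qquad \mathbb E\,t^2=q\tau_+^2+\varepsilon\tau_-^2=\kappa T. \tag{4.6}$$

To realize (4.5), start with an FNN that approximates $f+24m\sigma(z_1)e_0$ uniformly on the support, as closely as we wish. Modify it in three ways.

1. Replace each neuron of its last hidden layer by $n$ copies, and divide their output weights by $n$. The function is unchanged, and these output weights have Frobenius norm tending to zero as $n\to\infty$.
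2. Add the chain of Lemma 2.2, with block size $n$, direction $u$, $\lambda_2=\dots=\lambda_{L-1}=\lambda$, and $\lambda_L^2=12m\tau_+$.
3. Add two neurons to layer $L-1$. They have bias $z_1$ and output weights $-12me_0$, and they read the chain block of layer $L-2$ with weights $\pm(\Pi_{L-2}/\tau_+)v^\top$.

Choose $t_l=lt/(\kappa-1)$ for $l\le L-2$, and use zero residual in layer $L-1$. Let $\lambda\to\infty$ and then $n\to\infty$. Up to the error of the initial approximation, the surrogate output tends to (4.5). We have $\|W_l\|_{\rm F}/\lambda\to1$ for $2\le l\le L-2$, while
$$\frac{\|W_{L-1}\|_{\rm F}^2}{\lambda^2}\to1+\frac{2\lambda_L^2}{\tau_+^2},\qquad \frac{\|W_L\|_{\rm F}^2}{\lambda_L^2}\to1+\frac{288m^2}{\lambda_L^2}.$$
Both limits equal $1+24m/\tau_+$. By (2.4) and (4.6),
$$\mathcal S^*\le V-T+Ce^{-3m}+\Big(1+\frac{24m}{\tau_+}\Big)^2\frac{\kappa T}{\kappa-1}.$$
Since $m/\tau_+\le\sqrt2\,\varepsilon^{-1}k^{-1/2}$ and $e^{-3m}\le T\kappa^{-1/2}$, the lemma follows. ∎

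### 4.3. Analysis of all near-minimizers

We prove that every network with a comparable loss makes the same prediction on most inputs. For later use with finite samples, we work with the truncated loss
$$\widetilde{\mathcal S}(\theta)=\mathbb E\min\{s_\theta,1\}\le\mathcal S(\theta).$$

**Theorem 4.5.** *Under (4.2) and (4.3), we have $0<\mathcal S^*\lesssim k\ln^2L/L$. Let $\theta$ be a network of any width such that*
$$\mathcal S(\theta)\le(1+k^{-1/2})\,\mathcal S^*,$$
*or merely $\widetilde{\mathcal S}(\theta)\le(1+k^{-1/2})\mathcal S^*$. Then it predicts class 0 on a set of inputs of probability at least $1-\varepsilon$. In particular,*
$$\operatorname{err}^*=2\varepsilon\qquad\text{and}\qquad\operatorname{err}(\theta)\ge1-2\varepsilon.$$

*Proof.* The upper bound on $\mathcal S^*$ follows from Lemmas 4.3 and 4.4. Let $w_i^\top$ be the rows of $\hat W$, so that $\sum_i\|w_i\|^2\le1$, and put $\beta=\max_i\|w_i\|$. For $x=(j,\xi)$, define
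$$\nu=k(\|w_j\|^2+\|w_{-j}\|^2),\qquad \mathcal C=\sum_y\eta_y(x)\min\{s_\theta(x,y),1\},$$
$$\Xi=\frac{\mathcal C-V}T-1+\min\{\nu,26\}.$$

*Step 1: a sum of squares.* Fix $x$ with $\Xi<1$. Since $V\le24T$, we have $\nu<26$ and $\mathcal C<V+2T\le3V$. By Lemma 4.3, the truncation is inactive, and $s_\theta(x,y)\le3V/\varepsilon$ for $y\in\{j,-j,0\}$.

Choose optimal auxiliary variables for these three labels. Divide the corresponding $h$ and $\rho$ by $D$, and call the results $h_+,h_-,h_0$ and $\rho_+,\rho_-,\rho_0$. Divide $\bar h$ by $D$ as well. The outputs at any of these four points $h$ are now $Dw_i^\top h$. By (2.2) and Lemma 4.3,
$$\text{at each of }h_+,h_-,h_0,\text{ the output of its label exceeds all others by at least }m/12. \tag{4.7}$$

Put $\Delta=\|h_+-h_-\|$ and $R=\rho_++\rho_-$. Lemma 2.1 gives $\Delta\le R$. The margins $\mu_\pm=\pm D(w_j-w_{-j})^\top h_\pm$ satisfy
$$m/6\le\mu_++\mu_-\le D\sqrt{2\nu/k}\,\Delta=m\sqrt\nu\,\Delta. \tag{4.8}$$
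The three penalties are $T\rho_\pm^2/A$ and $T\rho_0^2/A$, and
$$\frac{q\rho_+^2+\varepsilon\rho_-^2}A=R^2+\frac{(q\rho_+-\varepsilon\rho_-)^2}{q\varepsilon}.$$
Combining this identity with (4.4) and (4.8) yields
$$\Xi\ge(\sqrt\nu-\Delta)^2+(R^2-\Delta^2)+\frac{(q\rho_+-\varepsilon\rho_-)^2}{q\varepsilon}+\frac{\varepsilon\,s_\theta(x,0)}T. \tag{4.9}$$
Every term is nonnegative, and the last is at least $\rho_0^2$. In particular, $\Xi\ge0$ for all $x$ and all $\theta$.

*Step 2: averaging over the inputs.* We have $\mathbb E\nu=\sum_{1\le|i|\le k}\|w_i\|^2$. If a longest row belongs to a pair $\{j,-j\}$, that pair contributes at most $26/k$ to $\mathbb E\min\{\nu,26\}$. Otherwise that row contributes nothing. In both cases $\mathbb E\min\{\nu,26\}\le1-\beta^2+26/k$, so
$$\mathbb E\,\Xi+\beta^2\le\frac{\widetilde{\mathcal S}(\theta)-V}T+\frac{26}k. \tag{4.10}$$
This holds for every $\theta$, and hence $\mathcal S^*\ge V-26T/k>0$.

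For $\theta$ as in the theorem, Lemmas 4.3 and 4.4 bound the right side of (4.10) by $\varepsilon\zeta$, where
$$\zeta=C_1\varepsilon^{-2}k^{-1/2}$$
and $C_1\ge1$ is absolute. Thus $\beta\le\sqrt\zeta$, and Markov's inequality gives $\Xi\le\zeta$ with probability at least $1-\varepsilon$. By (4.2),
$$\kappa^{-1/5}\le k^{-1/2}\le\zeta\le C_1C_0^{-1/2}\varepsilon^8. \tag{4.11}$$
Fix $x$ with $\Xi\le\zeta$. We show that the network predicts 0 at $x$.

*Step 3: the four points are nearly collinear.* By (4.8), $\Delta\gtrsim1$. Then (4.9) gives
$$R\lesssim1,\qquad R-\Delta\lesssim\zeta,\qquad |q\rho_+-\varepsilon\rho_-|\le\sqrt\zeta,\qquad\rho_0\le\sqrt\zeta.$$
Consequently $(q+\varepsilon)\rho_+\ge\varepsilon R-\sqrt\zeta$ and $(q+\varepsilon)\rho_-\ge qR-\sqrt\zeta$. By (4.11), $\rho_\pm\gtrsim\varepsilon$.

Lemma 4.2, rescaled by $D$, provides a 1-Lipschitz curve $\gamma$ with $\gamma(0)=\bar h$, and parameters $t_+,t_-,t_0$ such that
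$$|t_\iota|\le\rho_\iota,\qquad\|h_\iota-\gamma(t_\iota)\|\lesssim\zeta\qquad(\iota\in\{+,-,0\}).$$
Reversing $\gamma$ if necessary, we may assume $t_+\ge t_-$. Then
$$R\ge t_+-t_-\ge\|\gamma(t_+)-\gamma(t_-)\|\ge R-C\zeta. \tag{4.12}$$
It follows that $t_+\ge\rho_+-C\zeta$ and $-t_-\ge\rho_--C\zeta$. Since $|t_0|\le\sqrt\zeta$, we obtain
$$t_+-s\gtrsim\varepsilon\quad\text{and}\quad s-t_-\gtrsim\varepsilon\qquad\text{for }s\in\{0,t_0\}. \tag{4.13}$$

Let $\mathbf n$ be the unit vector along $\gamma(t_+)-\gamma(t_-)$. The function $t-\mathbf n^\top\gamma(t)$ is nondecreasing. By (4.12), it increases by at most $C\zeta$ on $[t_-,t_+]$. For $s\le t$ in this interval, expanding the square gives
$$\|\gamma(t)-\gamma(s)-(t-s)\mathbf n\|^2\le2(t-s)\big[t-s-\mathbf n^\top(\gamma(t)-\gamma(s))\big]\lesssim\zeta(t-s).$$
Thus any two points $H,H'$ among $h_+,h_-,h_0,\bar h$, with parameters $s,s'$, satisfy
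$$\|H'-H-(s'-s)\mathbf n\|\lesssim\sqrt{\zeta|s'-s|}+\zeta. \tag{4.14}$$

*Step 4: the prediction.* Let $\hat y$ be the predicted class, and let $(i,H,s)$ be either $(0,h_0,t_0)$ or $(\hat y,\bar h,0)$. In both cases class $i$ has a largest output at $H$, whereas class $\pm j$ has the largest output at $h_\pm$. Therefore
$$w_i^\top(h_\pm-H)\le w_{\pm j}^\top(h_\pm-H)\lesssim k^{-1/2}\le\zeta.$$
By (4.14) and $\|w_i\|\le\sqrt\zeta$, this implies $(t_\pm-s)\,w_i^\top\mathbf n\le C\zeta$. Using both signs and (4.13), we get $|w_i^\top\mathbf n|\lesssim\zeta/\varepsilon$.

Now apply (4.14) to $\bar h$ and $h_0$. For $i\in\{0,\hat y\}$,
$$|w_i^\top(h_0-\bar h)|\lesssim\sqrt\zeta\cdot\frac\zeta\varepsilon+\sqrt\zeta\cdot\zeta^{3/4}\lesssim\zeta^{5/4},$$
where the last step uses (4.11). Suppose $\hat y\ne0$. Since $(w_0-w_{\hat y})^\top\bar h\le0$, (4.7) gives
$$\frac m{12}\le D(w_0-w_{\hat y})^\top(h_0-\bar h)\lesssim m\sqrt k\,\zeta^{5/4}\lesssim m\,\varepsilon^{-5/2}k^{-1/8}\le m\,C_0^{-1/8}.$$
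This is impossible for large $C_0$, so $\hat y=0$. The prediction 0 is wrong with conditional probability $1-\varepsilon$, and hence $\operatorname{err}(\theta)\ge(1-\varepsilon)^2\ge1-2\varepsilon$. ∎

**Remark 4.6.** One might predict the label that minimizes $s_\theta(x,\cdot)$ instead of using the forward pass. This rule also misses the Bayes label on the inputs of Step 3, because there
$$s_\theta(x,0)\le T\zeta/\varepsilon<T\rho_+^2/A\le s_\theta(x,j).$$

Finally, the failure does not depend on repeated inputs, and it is visible on the training set itself.

**Corollary 4.7.** *Assume (4.2), let $\xi$ be uniform on $[0,1]$, and draw independent samples from (4.3). Fix a sufficiently large width $M$. Almost surely, the inputs are distinct and the following holds for all large $N$. Whenever parameters and auxiliary variables of width $M$ satisfy*
$$S\le(1+\tfrac12k^{-1/2})\inf S,$$
*with $S$ as in (1.1) and the infimum taken at width $M$, the network has training accuracy at most $3\varepsilon$ and test accuracy at most $2\varepsilon$.*

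*Proof.* Since $\mathcal S^*>0$, there is a network $\theta_0$ with
$$(1+\tfrac12k^{-1/2})\,\mathcal S(\theta_0)<(1+k^{-1/2})\,\mathcal S^*.$$
Take $M$ at least as large as its width. Padding with zero weights does not change $s_{\theta_0}$, so the law of large numbers gives $\limsup_N\inf S/N\le\mathcal S(\theta_0)$ almost surely.

At width $M$, the sets $\{(x,y):s_\theta(x,y)<t\}$, indexed by $(\theta,t)$, form a definable family in the real exponential field. So do the sets of misclassified pairs. This structure is o-minimal [15], and every definable family in an o-minimal structure has finite VC dimension [8]. Hence empirical probabilities converge uniformly on both families, almost surely [14].

Integrating over $t\in[0,1]$ shows that the empirical mean of $\min\{s_\theta,1\}$ converges to $\widetilde{\mathcal S}(\theta)$ uniformly in $\theta$. That mean is at most $S/N$. For large $N$, all networks in question therefore satisfy $\widetilde{\mathcal S}(\theta)\le(1+k^{-1/2})\mathcal S^*$. Theorem 4.5 bounds their test accuracy, and uniform convergence bounds their training accuracy. ∎

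## 5. Conclusion

Bounding the cross-entropy from above does not make the layer separation loss a consistent objective for classification. With Frobenius weights it is Bayes consistent only for two classes. With enough layers and classes, arbitrarily weak label noise makes all of its sufficiently accurate minimizers wrong on nearly every input. Among Schatten norms, only the spectral norm gives consistency for three or more classes. With that norm the subproblem for each $W_l$ remains convex, but the hidden-layer updates are no longer linear least-squares problems.

These results concern the objective and do not assert that the alternating algorithm of [11] reaches its near-minimizers. The exponents in (4.2) are not optimized, and the sizes they require are far beyond those in the experiments of [11]. It remains open to close the polynomial gap between Proposition 4.1 and Theorem 4.5, to treat uniform label noise and convolutional networks, and to find consistent adaptive weights that keep the closed-form updates.
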